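# Fully-Dynamic Gradient-Boosted Trees With Tight Update Time Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the cost of maintaining gradient-boosted decision trees under an adversarial sequence of insertions and deletions, a problem left open by Bressan and Sozio (2024). The goal is an ensemble of $M$ trees of height at most $h$ in which every split has gain within $\beta$ of the optimum on the current residuals. For every fixed $M$ we give a deterministic algorithm with worst-case update time $O(dh\,\beta^{-M}\log^{M+2}n)$, where $d$ is the number of features and $n$ the maximum size of the dataset, and we prove that the exponent $M$ is optimal. When $\beta$ and the learning rate are constant, we achieve worst-case update time $O(d\operatorname{poly}\log n)$ for any number of trees. In contrast, with $O(\log n)$ trees and $\beta=1/\operatorname{poly}\log n$, the update time must be $n^{1-o(1)}$, so retraining from scratch is essentially optimal. Our lower bounds are unconditional for algorithms that store the trees explicitly. Under the Orthogonal Vectors Hypothesis they hold for every data structure that can report the predicted class of one fixed point. All results hold for both the squared and the logistic loss.

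## 1. Introduction

Gradient boosting (Friedman, 2001) is one of the main ways in which decision trees are used. It builds a sequence of trees, each fitted greedily to the errors left by its predecessors. Training sets change, however, because examples arrive, get corrected, or must be erased, and one would like to update the model without retraining it.

For a single tree this can be done efficiently. Bressan, Damay, and Sozio (2023) showed how to keep every split within $\beta$ of the best gain in amortized time $d\operatorname{poly}(\beta^{-1},\log n)$ per insertion or deletion. Bressan and Sozio (2024) obtained such a bound in the worst case. They also covered tree boosting, which grows one tree from weak splits, and they posed gradient-boosted ensembles as an open problem.

The difficulty is that the trees depend on each other. In a forest, each tree can be updated separately (Brophy & Lowd, 2021; Schelter et al., 2021). In boosting, rebuilding part of one tree relabels the input of all the following ones. Existing systems work around this dependence. DeltaBoost (Wu et al., 2023) trains different trees on disjoint parts of the data. Lin et al. (2023; 2025) evaluate gains on outdated residuals, and the later work also keeps a split for as long as it remains among the best ones. To our knowledge, no sublinear update time has been proved for keeping all splits near-optimal on the true residuals, and no lower bound is known beyond those for one tree.

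Let us state the problem. A dataset $S$ is a multiset of examples $(x,y)\in\mathbb R^d\times[-1,1]$. Up to terms that do not depend on the prediction $z$, the *squared loss* and the *logistic loss* are
$$L(y,z)=\tfrac12z^2-yz\qquad\text{and}\qquad L(y,z)=\ln\cosh z-yz .$$
Their negative derivative is the *residual* $y-\varphi(z)$, where $\varphi(z)=z$ and $\varphi(z)=\tanh z$ respectively. Fix a learning rate $\eta\in(0,1]$. An ensemble $(T_1,\dots,T_M)$ defines predictors and residual datasets
$$F_t=\eta\,(T_1+\dots+T_t),\qquad R_t=\{(x,\;y-\varphi(F_{t-1}(x))):(x,y)\in S\},$$
with $F_0=0$. For a node $v$ of a tree $T$, let $R(T,v)$ be the part of a dataset $R$ that reaches $v$. Let $G$ be the variance gain, and let $G^*(v)$ be the largest gain of a threshold split on $R(T,v)$. The following is the feasibility notion of Bressan and Sozio (2024), with a height bound and real leaf labels, applied to each round.

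**Definition 1.1** (Feasibility). Let $0<\beta<\alpha\le1$ and $h\ge1$. A tree $T$ of height at most $h$ is *feasible* w.r.t. $R$ if every node $v$ satisfies:

1. if $v$ has depth less than $h$ and $G^*(v)\ge\alpha$, then $v$ is internal and its split has gain at least $G^*(v)-\beta$;
2. if $G^*(v)=0$, then $v$ is a leaf;
3. if $v$ is a leaf and $R(T,v)\neq\emptyset$, then its label is within $\beta$ of the mean label of $R(T,v)$.

An ensemble is *feasible* w.r.t. $S$ if $T_t$ is feasible w.r.t. $R_t$ for every $t$.

Each tree is judged on the residuals of the trees that the algorithm itself maintains. The algorithm need not track the offline ensemble, and it may use the slack $\beta$ at every node of every round to avoid changes. For one tree this slack is enough. Is it enough for an update time polynomial in $M$, $\beta^{-1}$ and $\log n$? We show that it is not, and we find the right dependence.

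### 1.1. Contributions

**A fully-dynamic algorithm for gradient boosting (Sections 3 and 4).** We give a deterministic algorithm, FUDY-GB, that for every fixed $M$ maintains a feasible ensemble in worst-case update time
$$O\big(dh\,\beta^{-M}\log^{M+2}n\big).$$
Chaining $M$ single-tree algorithms does not give a worst-case bound, since replacing one subtree may relabel the whole input of the next tree at once.

**Any number of trees at constant accuracy (Section 5).** If $\beta$ and $\eta$ are constant, the worst-case update time is $O(d\operatorname{poly}\log n)$, independently of $M$ and $h$.

**Matching lower bounds (Section 6).** Our main result is that a factor of about $\beta^{-1}$ *per round* is unavoidable. We construct datasets on which every feasible ensemble acts as an amplifier: each round turns a change in some residuals into a change in almost $\beta^{-1}$ times as many. It follows that the exponent $M$ is optimal for every fixed $M$, and that logarithmically many rounds can make an update almost as expensive as retraining. These bounds allow randomization and amortization, and they use only binary features, binary labels and unit weights.

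| regime | worst-case update time | lower bound |
|---|---|---|
| $M$ fixed | $O(dh\,\beta^{-M}\log^{M+2}n)$ | $\beta^{-M+o(1)}$ |
| $\beta$ fixed, any $M$ and $h$ | $O(d\operatorname{poly}\log n)$ | – |
| $M,h=O(\log n)$ and $\beta^{-1}=\operatorname{poly}\log n$ | $O(dn\operatorname{poly}\log n)$, by retraining | $n^{1-o(1)}$ |

*Table 1.* Update times for a fixed learning rate. The lower bounds use $d=O(\log^2n)$. They are unconditional for explicit trees, and rely on the Orthogonal Vectors Hypothesis otherwise.

Section 7 discusses extensions and Section 8 lists open problems.

## 2. Preliminaries

Complete proofs are in the Appendix. Logarithms are in base 2. Arithmetic operations and evaluations of $\varphi$ take unit time. The dataset is initially empty, and a bound $n\ge2$ on its size is known. A query asks for $F_M(x)$.

**Gains and distances.** Let $\mathrm{SSE}(R)$ be the sum of the squared deviations of the labels of $R$ from their mean $\bar r$. If a split $\sigma$ divides $R$ into $R^0$ and $R^1$, let
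$$\Gamma(R,\sigma)=\mathrm{SSE}(R)-\mathrm{SSE}(R^0)-\mathrm{SSE}(R^1),\qquad G(R,\sigma)=\Gamma(R,\sigma)/|R|,$$
with $G=0$ on the empty dataset. Adding a constant to all labels does not change the gains. If the two sides have sizes $n_0,n_1>0$ and means $\bar r_0,\bar r_1$, then
$$\Gamma=\frac{n_0n_1}{n_0+n_1}(\bar r_1-\bar r_0)^2,\qquad G=\frac{\Lambda^2}{n_0n_1}\quad\text{where }\Lambda=n_1(\bar r_1-\bar r).\tag{1}$$
The edit distance $\triangle(R,R')$ is the size of the symmetric difference, and $\triangle^*(R,R')=\triangle(R,R')/\max(|R|,|R'|)$.

**The greedy rule.** Throughout, $\rho$ is the following construction rule. At depth less than $h$, it returns a split of maximum gain if that gain is at least $\alpha/2$. In all other cases it returns the mean label, or 0 on the empty dataset. GREEDY applies $\rho$ top-down, in time $O(dh\log n)$ per example.

**Explicit algorithms.** As in Bressan and Sozio (2024), our trees are pointer-based. We call an algorithm *explicit* if after every update each $T_t$ is stored with one record per node, holding either a label or a split and two child pointers. Creating or modifying a record costs at least one step. An explicit algorithm may store anything else as well, including prebuilt subtrees that it attaches by changing one pointer.

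## 3. Approximate and Feasible Ensembles

Bressan and Sozio (2024) call a tree approximate if each of its decisions is exact for a nearby dataset. We use the same notion round by round.

**Definition 3.1.** Let $\epsilon\in(0,1)$. An ensemble is *$\epsilon$-approximate* w.r.t. $S$ if, for every $t$ and every node $v$ of $T_t$, there is a dataset $R_v$ such that $\triangle^*(R_t(T_t,v),R_v)\le\epsilon$ and the split or label of $v$ is the one that $\rho$ returns on $R_v$ at the depth of $v$.

**Lemma 3.2.** *Suppose that all labels of the datasets $R_t$ and $R_v$ lie in $[-c,c]$, where $c\ge1$, and let $\epsilon=\beta/(11c^2)$. Then an $\epsilon$-approximate ensemble is feasible. Moreover, all its splits have gain at least $\alpha/2-5\beta/11$, and its trees have height $O(c^2\beta^{-1}\log n)$.*

The proof is in Appendix A.

## 4. Dynamic Approximate Ensembles

Let $J=\lceil\log n\rceil$ and $\theta=\epsilon/(4J)$.

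**Theorem 4.1.** *FUDY-GB is a deterministic explicit algorithm that maintains an $\epsilon$-approximate ensemble with query time $O(Mh)$ and worst-case update time*
$$O\big(dhM\log^2n\cdot(5J/\epsilon)^M\big).$$

We first handle one batch of updates, and then reduce the dynamic problem to batches. The proofs are in Appendix B.

### 4.1. Repairing an Ensemble After a Batch

Every inserted example receives a distinct identifier. A *version* is an ensemble for some dataset, in which each node $v$ stores the number $n(v)$ of examples that reach it, and each leaf stores their identifiers in a balanced search tree. Versions are modified by path copying (Driscoll et al., 1989), so deriving a new version leaves the old one intact. The marking rule below is that of the procedure DELAY-APX of Bressan and Sozio (2024).

**Algorithm 1** REPAIR

> **Input:** a version for $S$, and a batch $U$ of updates that turns $S$ into $S'$
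>
> Let $A_0$ be the set of examples that belong to exactly one of $S$ and $S'$. For $t=1,\dots,M$:
>
> 1. Route $A_{t-1}$ through $T_t$. Mark every node $v$ reached by more than $\theta\,n(v)$ of these examples.
> 2. Let $A_t$ consist of $A_{t-1}$ and of all examples stored below a marked node.
> 3. Apply the insertions and deletions to the counters and leaves of $T_t$.
> 4. For every marked node with no marked proper ancestor, rebuild its subtree with GREEDY. Use the examples of $S'$ that reach it, labeled by their residuals under the new $T_1,\dots,T_{t-1}$.

**Lemma 4.2.** *REPAIR satisfies $|A_t|\le|U|(5J/\epsilon)^t$ and runs in time $O(|U|\,dhM\log n\cdot(5J/\epsilon)^M)$. A version obtained by training from scratch and then calling REPAIR at most $J$ times is $\epsilon$-approximate.*

### 4.2. From Batches to Worst-Case Updates

Lemma 4.2 allows only $J$ batches, but their sizes are arbitrary. We therefore keep versions that lag behind the input by geometrically decreasing amounts. Reductions of this kind are known in dynamic graph algorithms (Nanongkai et al., 2017; Kiss, 2022). Let $S_\tau$ be the dataset after $\tau$ updates, and let $E(j,0)$ be the version for the empty dataset, for every $j$.

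**Algorithm 2** FUDY-GB

> For every $j=0,\dots,J$ and every positive multiple $\tau$ of $2^j$, compute a version $E(j,\tau)$ for $S_\tau$, spreading the work over updates $\tau,\dots,\tau+2^j-1$:
>
> - If $j=J$, train it from scratch.
> - If $j<J$, let $\tau'$ be the largest multiple of $2^{j+1}$ that is at most $\max(0,\tau-2^{j+1})$. Call REPAIR on $E(j+1,\tau')$ with updates $\tau'+1,\dots,\tau$.
>
> After update $\tau$, the current ensemble is $E(0,\tau)$.

## 5. Applications

**A fixed number of rounds.** Theorem 4.1 and Lemma 3.2 give the first row of Table 1.

**Theorem 5.1.** *For every fixed $M$, one can maintain a feasible ensemble with query time $O(h)$ and worst-case update time $O(dh\,\beta^{-M}\log^{M+2}n)$.*

**Any number of rounds.** A round that does anything significant lowers the training loss by $\Omega(\eta\beta^2)$. Hence within $O(\eta^{-1}\beta^{-2})$ rounds the zero tree becomes feasible. The zero tree leaves the residuals unchanged, so it remains feasible in all later rounds.

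**Theorem 5.2.** *Fix $\beta$ and $\eta$, and let $M_0=\lceil11/(\eta\beta^2)\rceil$. For all $M$ and $h$, one can maintain a feasible ensemble with query time $O(\log n)$ and worst-case update time $O(d\log^{M_0+3}n)$.*

Both proofs are in Appendix C.

## 6. Lower Bounds

Our lower bounds come from one construction. It shows that a few deletions can force every feasible ensemble to carry out a search whose size is exponential in $M$.

**Theorem 6.1.** *There is an absolute constant $q_0$ for which the following holds, for both losses. Let $M,k,\kappa\ge1$ and $g\ge2$ be integers. Put*
$$K=2^g,\qquad \ell=Mg-k,\qquad h=Mg+4,$$
*and assume $k2^\kappa\le\min(K,2^\ell)$. Let $q\ge q_0Mh/\eta$ be an even integer, let $\beta\le1/(Kq^{12})$, and let $\beta<\alpha\le q^{-7}$.*

*Let $V$ be a list of at most $2^\ell$ vectors in $\{0,1\}^{k\kappa}$, each placed at an address $\xi\in\{\pm1\}^\ell$. In time $n\operatorname{poly}(d)$ one can construct a dataset $S$ with $n=\Theta(q^{18}K^M)$ examples, $d=O(Mh+k2^\kappa)$ binary features, labels $\pm1$, and a distinct training point $x_\xi$ for each address. For any $u\in\{0,1\}^{k\kappa}$ one can then find, in time $\operatorname{poly}(d)$, a set $Q_u\subseteq S$ of $4k$ examples with the following property.*

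*If no address holds two vectors orthogonal to $u$, then every ensemble that is feasible w.r.t. $S\setminus Q_u$ satisfies, for all $\xi$,*
$$F_M(x_\xi)\ge\eta/3\ \text{ if $\xi$ holds a vector orthogonal to $u$},\qquad F_M(x_\xi)\le-\eta/3\ \text{ otherwise}.$$

The proof is in Appendix D and has three ingredients.

First, we control the shape of every tree. Large groups of identical examples use up the height of $T_t$ everywhere except in one subtree. That subtree contains a copy of the Boolean cube reserved for round $t$, whose labels force the order of the splits. Examples that are needed only later stay together in a single leaf, so the algorithm cannot separate their residuals by perturbing leaf labels.

Second, we build an amplifier. At one node two features are exactly tied, except for the residuals of about $K^{t-1}$ examples. These break the tie by more than $\beta$. The winning feature determines the new residuals of about $K^t$ other examples, which break a tie in the next round.

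Third, the amplified signals select the top splits of the last tree, so that one path retains exactly the vectors orthogonal to $u$. Filtering orthogonal vectors along a path is the idea behind the lower bound of Bressan and Sozio (2024) for exact trees with weighted examples. Here the earlier rounds play the role of the weights.

A first consequence is that boosting is unstable however the slack is used. Take $k=\kappa=1$ and $g=2$, place the vector $(1)$ at every address, and compare $u=0$ with $u=1$.

**Corollary 6.2.** *Fix $\eta$. For infinitely many $n$ there are $M,h=O(\log n)$, $\alpha=2\beta=1/\operatorname{poly}\log n$, two datasets of size $n$ at edit distance 8, and $n/\operatorname{poly}\log n$ common training points, such that these points are classified $+1$ by every feasible ensemble for the first dataset and $-1$ by every feasible ensemble for the second.*

Nothing like this happens for one tree. By Lemma 4.2, a freshly trained tree can absorb eight updates by changing its predictions on $O(\beta^{-1}\log n)$ training points.

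We now turn to running times. Fix the loss and $\eta$. Call a time bound *fast* if, for some constant $\delta>0$, it is either

- $O(\beta^{-M+\delta}\operatorname{poly}(d,h,\log n))$ for some fixed $M\ge1$, or
- $O(n^{1-\delta}\operatorname{poly}(d,h,M,\beta^{-1}))$ for all $M$.

**Theorem 6.3.** *No explicit algorithm, even a randomized one, maintains a feasible ensemble with fast expected amortized update time.*

For general data structures we use the Orthogonal Vectors Hypothesis (OVH) in its randomized form. It states that for every $\delta>0$ there is $c_0$ such that no bounded-error algorithm decides, in time $O(N^{2-\delta})$, whether two sets of $N$ vectors in $\{0,1\}^{c_0\log N}$ contain an orthogonal pair. It follows from the randomized Strong Exponential Time Hypothesis (Williams, 2005).

**Theorem 6.4.** *Unless OVH fails, no data structure with polynomial preprocessing time has fast amortized update and query time. This holds even if all queries concern one fixed point $x$, and a query need only return, with probability $2/3$, the sign of $F_M(x)$ for some feasible ensemble. For worst-case time bounds it holds even if only deletions are supported.*

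Both theorems hold against an oblivious adversary, with $\alpha=2\beta$. The first kind of fast bound shows that the exponent in Theorem 5.1 is optimal. The second shows that the dependence on $\beta^{-1}$ in Theorem 5.2 cannot be made polynomial.

## 7. Extensions

**Unlearning.** The retrained ensemble is feasible. Hence Theorem 6.4 applies to exact unlearning of gradient boosting, and to every approximate unlearning method whose output is feasible. For $M=1$ and labels $\pm1$, the variance gain is twice the Gini gain. The proof then shows that, under OVH, maintaining the exact Gini tree with a height bound takes time $n^{1-o(1)}$ per operation with unit weights. For height-bounded trees this confirms a conjecture of Bressan and Sozio (2024).

**Small learning rates.** In Theorem 6.1 the learning rate affects only $q$. The lower bounds therefore persist for $\eta\ge1/\operatorname{poly}\log n$.

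**Shallow trees.** The height in our hard instances has to grow. Consider the logistic loss, whose residuals lie in $[-2,2]$. By (2) in Appendix A, every node of a freshly trained ensemble holds at least $(\alpha/32)^h|S|$ examples. The ensemble thus stays $\epsilon$-approximate for $\epsilon(\alpha/32)^h|S|$ updates if it is left untouched. Retraining periodically gives amortized update time $O(dhM^2\beta^{-1}(32/\alpha)^h\log n)$, which is polynomial in $M$ for fixed $h$.

## 8. Conclusions and Open Problems

Gradient boosting can be made fully dynamic with worst-case guarantees, at a cost of about $\beta^{-1}$ per round, and this cost is necessary. Our bounds are asymptotic, and we have not optimized their polylogarithmic factors or the space usage. We leave open whether the lower bounds extend to Newton boosting and to boosting with row subsampling, and whether the factor $\log^Mn$ in Theorem 5.1 is needed. It would also be useful to find natural conditions on the data that rule out amplification.

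## A. Proofs for Section 3

The next lemma is a form of the smoothness bounds of Bressan and Sozio (2024).

**Lemma A.1.** *Let $R,R'$ be nonempty, with labels in $[-c,c]$. For every split $\sigma$,*
$$|\Gamma(R,\sigma)-\Gamma(R',\sigma)|\le4c^2\triangle(R,R'),\qquad|G(R,\sigma)-G(R',\sigma)|\le5c^2\triangle^*(R,R').$$
*The mean labels of $R$ and $R'$ differ by at most $2c\,\triangle^*(R,R')$.*

*Proof.* Since $\mathrm{SSE}(R)=\min_z\sum(r-z)^2$, inserting an example increases it by an amount in $[0,4c^2]$. The same holds for the side that receives the example. This gives the first bound.

Now let $|R|\le|R'|$, and write $\Gamma,\Gamma'$ for the two values. Then
$$\left|\frac{\Gamma}{|R|}-\frac{\Gamma'}{|R'|}\right|\le\frac{|\Gamma-\Gamma'|}{|R'|}+\frac{\Gamma}{|R|}\cdot\frac{|R'|-|R|}{|R'|},$$
and $0\le\Gamma\le c^2|R|$ gives the second bound. The same computation for the sum of the labels gives the third. □

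Deleting one side of a split makes $\Gamma$ zero. Hence
$$\min(|R^0|,|R^1|)\ge\frac{G(R,\sigma)}{4c^2}\,|R|.\tag{2}$$

### A.1. Proof of Lemma 3.2

By Lemma A.1, the gains of any split on $R_v$ and on $R_t(T_t,v)$ differ by at most $5\beta/11<\alpha/2$.

If $v$ has depth less than $h$ and $G^*(v)\ge\alpha$, then the best gain on $R_v$ exceeds $\alpha/2$, so $v$ is internal. If $G^*(v)=0$, then the best gain on $R_v$ is below $\alpha/2$, so $v$ is a leaf.

The split of an internal node is optimal on $R_v$ and has gain at least $\alpha/2$ there. Its current gain is therefore at least $G^*(v)-10\beta/11$, and also at least $\alpha/2-5\beta/11\ge\beta/22$. The height bound follows from (2). Finally, leaf labels are within $2c\epsilon\le\beta$ of the current means. □

## B. Proofs for Section 4

### B.1. Proof of Lemma 4.2

**Affected examples.** An example outside $A_t$ belongs to no rebuilt subtree of $T_1,\dots,T_t$. Its value of $F_t$ is thus unchanged. Hence the old and new $R_{t+1}$ differ only on examples of $A_t$.

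The nodes rebuilt in round $t$ are reached by disjoint sets of examples, and each such $v$ is reached by more than $\theta n(v)$ examples of $A_{t-1}$. Therefore
$$|A_t|\le(1+1/\theta)|A_{t-1}|\le(5J/\epsilon)|A_{t-1}|.$$

**Running time.** Unless the dataset is empty, every node of every version is reached by some example. Indeed, GREEDY only uses splits of positive gain, and an unmarked node loses at most a fraction $\theta$ of its examples. So the examples below $v$ can be listed in time $O(n(v)+1)$.

Routing an example, copying its path and updating its leaf take time $O(h+\log n)$. For an example in a rebuilt subtree, computing the residual takes time $O(Mh)$ and GREEDY takes time $O(dh\log n)$. Round $t$ thus costs $O(|A_t|\,dhM\log n)$. Summing the geometric bounds on $|A_t|$ proves the time bound.

**Approximation.** Let $v$ be a node of $T_t$, identified with its copies, and let $R_v$ be the dataset on which GREEDY created it. Since then $v$ has survived at most $J$ repairs, and in none of them was $v$ or an ancestor of $v$ marked. Each of these repairs inserted, deleted or relabeled at most $\theta n(v)$ examples at $v$, and $n(v)\le(1+\theta)^J|R_v|\le2|R_v|$ throughout. A relabeling counts as two edits, so
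$$\triangle(R_t(T_t,v),R_v)\le J\cdot2\theta\cdot2|R_v|=\epsilon|R_v|.\qquad\square$$

### B.2. Proof of Theorem 4.1

Consider $E(j,\tau)$ with $j<J$. Its input $E(j+1,\tau')$ is either the initial version or is complete by update $\tau'+2^{j+1}-1<\tau$. Its batch has $\tau-\tau'<2^{j+2}$ updates, and the work is spread over $2^j$ updates. By Lemma 4.2, level $j$ costs $O(dhM\log n\,(5J/\epsilon)^M)$ per update.

For level $J$, keep the dataset in a persistent search tree, at a cost of $O(d\log n)$ per update. This provides the snapshots $S_\tau$ and the identifiers of deleted examples. Training from scratch takes time $O(n\,dhM^2\log n)$ and is spread over $2^J\ge n$ updates, which is within the same bound. Summing over the $J+1$ levels gives the update time.

The version $E(0,\tau)$ is completed during update $\tau$. It is obtained from a version trained from scratch by at most $J$ repairs, so it is $\epsilon$-approximate w.r.t. $S_\tau$. □

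## C. Proofs for Section 5

### C.1. Proof of Theorem 5.1

For the logistic loss all residuals lie in $[-2,2]$. For the squared loss, every leaf label of $T_t$ in every version is zero or a mean of round-$t$ residuals of some version. By induction on $t$, all round-$t$ residuals have absolute value at most $1+\sum_{t'<t}2^{t'-1}=2^{t-1}$.

The datasets $R_v$ in the proof of Lemma 4.2 consist of such residuals. So Lemma 3.2 applies with $c=2^M$, and Theorem 4.1 gives the claim. □

### C.2. Proof of Theorem 5.2

We maintain at most $M_0$ rounds, so $c$ is constant. By Lemma 3.2 all trees that we build have height $O(\log n)$, and we may replace $h$ by $O(\log n)$ in the time bounds. If $M\le M_0$, apply Theorem 5.1.

Otherwise maintain $M_0$ rounds with tolerance $\beta/4$ in place of $\beta$. Call round $t$ *idle* if $T_t$ is a single leaf whose label has absolute value at most $3\beta/4$. In that case the root has $G^*<\alpha$ and the mean of $R_t$ has absolute value at most $\beta$. So the zero tree is feasible w.r.t. $R_t$ with tolerance $\beta$. Hence $T_1,\dots,T_{t-1}$ followed by $M-t+1$ zero trees is a feasible ensemble. We output it for the first idle $t$, without storing the zero trees.

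It remains to show that an idle round exists. This is clear if $S$ is empty. Otherwise let $\mathbb E$ denote the average over $S$, let $L_t=\mathbb E\,L(y,F_t(x))$, and let $\bar T_t(x)$ be the exact mean residual in the leaf of $x$. Since $\partial_z^2L\le1$ and $\eta\le1$,
$$L_{t-1}-L_t\ge\eta\,\mathbb E\big[\bar T_tT_t-\tfrac12T_t^2\big]=\tfrac\eta2\,\mathbb E\big[\bar T_t^2-(T_t-\bar T_t)^2\big]\ge\tfrac\eta2\big(\mathbb E\,\bar T_t^2-\beta^2/16\big).$$

Suppose that round $t$ is not idle. If $T_t$ is a leaf, then $|\bar T_t|>\beta/2$. If it is not, then $\mathbb E\,\bar T_t^2$ is at least the gain of the root split, which is at least $\alpha/2-\beta/8\ge\beta^2/4$ by Lemma 3.2. In both cases $L_{t-1}-L_t\ge3\eta\beta^2/32$. If no round were idle, the loss would fall by at least $33/32$. This is impossible, because $L_0=0$ and $L\ge-1$. □

## D. Proofs for Section 6

Sections D.1–D.4 prove Theorem 6.1. There, $O(\cdot)$ hides absolute constants, and $q_0$ is chosen large compared with them. Note that $q\eta\ge q_0Mh$. We use only the following properties of $\varphi$: it is nondecreasing and 1-Lipschitz, $\varphi(0)=0$, and its slope on $[-1,1]$ is at least $1/3$.

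All features take values $\pm1$, so we identify splits with features and speak of the *positive* and *negative* child of a node. **Every feature value that is not specified is $-1$.** Let
$$m=Mg+2=h-2,\qquad s=q^82^m,\qquad\gamma_j=(m-j)/q^3\quad(1\le j\le m).$$
For a sign vector $z$, let $\chi(z)$ be the product of its entries.

### D.1. Forcing the shape of the trees

There are features $e_1,\dots,e_{Mh}$ and $o_1,\dots,o_M$. For each $t\in[M]$ and $j\in[m]$ there are also one or more features *of type $(t,j)$*. The dataset has four parts.

- The *background* consists of $q^{10}s$ examples, half labeled $+1$ and half $-1$.
- For $i\in[Mh]$, the *decoy* $P_i$ consists of $(q^2+Mh-i)\,q^2s$ identical examples with $e_i=+1$ and label $+1$. The decoys *of round $t$* are those with $(t-1)h<i\le th$.
- For $t\in[M]$, the *cube* $C_t$ has one *cell* of $q^8$ examples for every $z\in\{\pm1\}^m$. On this cell every feature of type $(t,j)$ equals $z_j$, and the labels are $\pm1$ with mean
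$$\mu(z)=\sum_{j<m}\gamma_jz_j+\tfrac12\chi(z).$$
 Such labels exist because $q$ is even and $\sum_j\gamma_j\le1/q$. Note that $|C_t|=s$.
- The *payload* is defined in D.3 and D.4. Each payload example is *active* in one or two rounds, and we specify its features of types $(t,\cdot)$ only for those rounds. At most $10\cdot2^m$ payload examples are active in any round.

Let $I_t$ consist of $C_t$ and the payload active in round $t$. On $I_t$ we set $e_{(t-1)h+1}=o_t=+1$.

Cubes and payload together have at most $2Ms$ examples. Hence at most $q^5s$ examples lie outside the background, and $n=\Theta(q^{10}s)=\Theta(q^{18}K^M)$.

The set $Q_u$ will be part of the payload. Fix any ensemble that is feasible w.r.t. $S\setminus Q_u$, and let $w_t$ be the value of $F_t$ on the background. Round $t$ is *regular* if:

- **(R1)** some node of $T_t$ of depth 2 is reached by exactly $I_t$, each decoy of round $t$ is alone in a leaf, and all the other examples share one leaf, called the *sink*;
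- **(R2)** $|T_t|\le1$ on $I_t$.

**Lemma D.1.** *Suppose that rounds $1,\dots,t-1$ are regular. Then $|w_{t-1}|\le q^{-4}$, all residuals of round $t$ lie in $[-4,4]$, and $T_t$ satisfies (R1).*

*Proof.* **Residuals.** We show by induction on $t'<t$ that $w_{t'}$ and the sink label of $T_{t'}$ have absolute value at most $9t'q^{-5}\le q^{-4}$.

Assume this for all rounds before $t'$. Their sinks contribute at most $q^{-3}$ to any prediction. A decoy leaves the sink only in its own round, where it receives a label within $2q^{-4}$ of 1. Any other example leaves the sink at most twice, and (R2) bounds the labels it then receives. So the residuals of round $t'$ lie in $[-4,4]$.

The background has mean residual $-\varphi(w_{t'-1})$ and makes up all but a fraction $q^{-5}$ of the sink. The sink label is therefore within $8q^{-5}+\beta\le9q^{-5}$ of $-\varphi(w_{t'-1})$. Since $|\varphi(w)|\le|w|$ and $|w-\eta\varphi(w)|\le|w|$, the induction step follows.

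The same reasoning bounds the residuals of round $t$. It also shows that in round $t$ a decoy of an earlier round has residual $1-\varphi(\eta)+O(q^{-3})$, and every other decoy has residual $1+O(q^{-3})$.

**The path to the sink.** We claim that, for $j=1,\dots,h$, the node of depth $j-1$ that contains the background splits on $e_i$, where $i=(t-1)h+j$. By induction on $j$, this node contains the decoys of earlier rounds, the decoys $P_{i'}$ with $i'\ge i$, and no other decoy.

Remove the cubes and the payload from the node. By Lemma A.1 this changes each value of $\Gamma$ by $O(Ms)=O(qs)$. Now the mean residual is $O(q^{-4})$, and the only nonconstant features are those of the decoys present. By (1), a decoy $P$ with residual $r$ gives $\Gamma=|P|\,(r^2+O(q^{-4}))$. Thus, on the actual node,
$$\frac{\Gamma(e_{i'})}{q^2s}=q^2+Mh-i'+O(1/q)\qquad\text{for }i'\ge i.$$
Since $\eta/3\le\varphi(\eta)\le1$, for every other feature this ratio is at most
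$$(q^2+Mh)(1-\eta/3)+O(1/q)\le q^2-1.$$
The node has at most $2q^{10}s$ examples. So $e_i$ has gain at least $q^{-6}/3\ge\alpha$, and it leads all other features by at least $q^{-8}/4>\beta$. This proves the claim.

The negative child of the last of these nodes has depth $h$, and it is the sink. For $j\ge2$ the positive child contains only $P_i$, so it has $G^*=0$ and is a leaf.

**The positive child of the root.** This node contains $P_i\cup I_t$, where $i=(t-1)h+1$. Removing the payload changes each $\Gamma$ by $O(q^{-8}s)$. Both $P_i$ and $C_t$ were in all earlier sinks, so their residuals are their labels minus a common constant.

The mean label of $C_t$ is 0. By (1), the feature $o_t$ gives $\Gamma=(1-O(q^{-4}))s$. A feature of type $(t,j)$ cuts off $s/2$ examples and leaves both sides with mean label in $[0,1]$, so it gives $\Gamma\le s/2$. All other features are constant.

The node has at most $3q^4s$ examples. Hence $o_t$ leads by at least $q^{-4}/9>\alpha$ in gain, and the node splits on it. Its children contain $I_t$ and $P_i$, and the latter is a leaf. □

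### D.2. Inside the cube

Keep the hypothesis of Lemma D.1. Call the node of depth 2 reached by $I_t$ a *cube node of level 1*. If a cube node of level $j$ splits on a feature of type $(t,j)$, its children are cube nodes of level $j+1$.

A cube node $v$ of level $j$ has a *prefix* $\pi\in\{\pm1\}^{j-1}$, which records the sides taken. It contains the $\nu=2^{m-j+1}$ cells that extend $\pi$. We call $v$ *light* if at most $10\nu$ payload examples reach it. Let $\gamma_v=\gamma_j$ if $j<m$, and $\gamma_v=\chi(\pi)/2$ if $j=m$. For a feature $f$, let $\operatorname{sum}(f)$ be the sum of the residuals of the examples at $v$ with $f=+1$.

**Lemma D.2.** *Let $v$ be a light cube node of level $j$.*

*(a) If $j\le m$, then $v$ splits on a feature of type $(t,j)$.*

*(b) Let $j\le m$, and let $f,f'$ be features of type $(t,j)$ that equal $+1$ on equally many examples at $v$. Then $v$ does not split on $f'$ if*
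$$\operatorname{sign}(\gamma_v)\big(\operatorname{sum}(f)-\operatorname{sum}(f')\big)\ge\frac{\eta\nu}{16K}.$$

*(c) If $j=m+1$, then $v$ is a leaf with label $\chi(\pi)/2+O(1/q)$.*

*Proof.* The residuals of $C_t$ are its labels minus $\varphi(w_{t-1})$.

(a) Consider first only the cube examples at $v$. A feature of type $(t,i)$ with $i\ge j$ is balanced, and its gain is $\mathbb E[\mu(z)z_i]^2$, where $z$ is uniform among the extensions of $\pi$. If $j<m$, at least two coordinates are free, so the term $\chi(z)$ contributes nothing and the gain is $\gamma_i^2$. If $j=m$, the gain is $1/4$. All other features are constant.

So the features of type $(t,j)$ lead all others by at least $q^{-6}$. By Lemma A.1 the payload changes each gain by $O(q^{-8})$. The lead therefore still exceeds $\alpha$. As $v$ has depth $j+1<h$, feasibility gives the claim.

(b) Let $\bar r$ be the mean residual at $v$, and let $n_+,n_-$ be the sizes of the two sides, which are the same for $f$ and $f'$. By (1), $G(f)=\Lambda(f)^2/(n_+n_-)$, where
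$$\Lambda(f)=\operatorname{sum}(f)-n_+\bar r=\tfrac12\sum_{(x,r)\text{ at }v}(r-\bar r)f(x).$$
The cube contributes exactly $\gamma_vq^8\nu/2$ to the last expression, and the payload contributes $O(\nu)$. Since $|\gamma_v|\ge q^{-3}$, both $\Lambda(f)$ and $\Lambda(f')$ have the sign of $\gamma_v$ and absolute value at least $q^5\nu/4$. Also $n_+n_-\le q^{16}\nu^2$. Hence
$$G(f)-G(f')=\frac{(\operatorname{sum}(f)-\operatorname{sum}(f'))(\Lambda(f)+\Lambda(f'))}{n_+n_-}\ge\frac{\eta}{32Kq^{11}}>\beta .$$

(c) The node has depth $h$, and its mean residual is $\mu(\pi)-\varphi(w_{t-1})+O(q^{-8})$. □

### D.3. The amplifying rounds

There are $W=k2^\kappa$ *wires*, one for each $\omega=(j,b)\in[k]\times\{0,1\}^\kappa$. Wire $\omega$ has disjoint *bundles* $B_0(\omega),\dots,B_{M-1}(\omega)$, each consisting of ordered pairs $(p,p')$ of payload examples. The *signal* of a pair in a round is the residual of $p$ minus that of $p'$. The signal of a set of pairs is the sum of their signals.

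The bundle $B_0(\omega)$ has three pairs, labeled $(+1,-1)$, $(-1,+1)$ and $(-1,+1)$. The wire is *on* if the last two pairs have been deleted, and *off* if all three are present. So in round 1 this bundle has signal $+2$ if the wire is on and $-2$ if it is off. For $t\ge1$, the bundle $B_t(\omega)$ has $K^t$ pairs, with all labels equal to $+1$.

Divide $u$ into blocks $u^1,\dots,u^k\in\{0,1\}^\kappa$. We let $Q_u$ be the $4k$ examples whose deletion turns on the wires $(j,u^j)$.

For $1\le t\le M-1$, the payload active in round $t$ consists of the bundles $B_{t-1}(\omega)$ and $B_t(\omega)$ of all wires. Let
$$j_t=(M-t)g+1=m-1-tg.$$
There are two features of type $(t,j_t)$, called $f_t^{\rm on}$ and $f_t^{\rm off}$, and one feature of every other type $(t,j)$.

Give each wire a distinct prefix $\pi_\omega\in\{\pm1\}^{j_t-1}$, which is possible because $2^{j_t-1}\ge K\ge W$. There are $K^t\ge4$ suffixes $\psi\in\{\pm1\}^{m-j_t}$ with $\chi(\pi_\omega)\chi(\psi)=1$. Within each of the two bundles, give each pair a distinct such suffix. Both members of a pair take the values $\pi_\omega$ on the types before $j_t$ and the values $\psi$ on the types after it. Finally, set
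$$\big(f_t^{\rm on}(p),f_t^{\rm on}(p')\big)=\begin{cases}(+1,-1)&\text{for }(p,p')\in B_{t-1}(\omega),\\(-1,+1)&\text{for }(p,p')\in B_t(\omega),\end{cases}$$
and $f_t^{\rm off}=-f_t^{\rm on}$ on these examples.

**Lemma D.3.** *For $1\le t\le M-1$, round $t$ is regular. In round $t+1$, every pair of $B_t(\omega)$ has signal at least $\eta/4$ if $\omega$ is on, and at most $-\eta/4$ if $\omega$ is off.*

*Proof.* We use induction on $t$. Lemma D.1 gives (R1). Whichever feature of type $(t,j_t)$ is used, at most two active payload examples agree with any given cell. So every cube node is light, and Lemma D.2(a) and (c) give (R2).

Consider the cube node of level $j_t$ with prefix $\pi_\omega$. It has $\nu=4K^t$ and $\gamma_v>0$, and its payload is $B_{t-1}(\omega)\cup B_t(\omega)$. Both $f_t^{\rm on}$ and $f_t^{\rm off}$ equal $+1$ on exactly half of its examples. The examples of $B_t(\omega)$ were in all earlier sinks, so they have equal residuals. Therefore $\operatorname{sum}(f_t^{\rm on})-\operatorname{sum}(f_t^{\rm off})$ is the signal of $B_{t-1}(\omega)$.

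Suppose that $\omega$ is on. This signal is at least $\eta K^{t-1}/4=\eta\nu/(16K)$, by induction if $t>1$ and by construction if $t=1$. By Lemma D.2 the node splits on $f_t^{\rm on}$. For $(p,p')\in B_t(\omega)$, the choice of the suffixes and Lemma D.2(c) give
$$T_t(p)=-\tfrac12+O(1/q),\qquad T_t(p')=\tfrac12+O(1/q).$$
Both examples have $F_{t-1}=w_{t-1}$, so $F_t(p)$ and $F_t(p')$ lie in $[-1,1]$. Their signal in round $t+1$ is
$$\varphi(F_t(p'))-\varphi(F_t(p))\ge\tfrac13\,\eta\,(1-O(1/q))\ge\eta/4.$$
If $\omega$ is off, then the node splits on $f_t^{\rm off}$ and all signs are reversed. □

### D.4. The last round, and the proof of Theorem 6.1

We write "type $j$" for type $(M,j)$. Note that $m=k+\ell+2$. The features are:

- for $j\le k$, one feature $f_{j,b}$ of type $j$ for every $b\in\{0,1\}^\kappa$;
- one *marker* feature of type $k+1$;
- one *address* feature for each of the $\ell$ types $k+2,\dots,m-1$;
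- two features $f^{\rm yes},f^{\rm no}$ of type $m$.

Three kinds of payload are active.

**Controls.** For each wire $(j,b)$, take $\lceil K^{M-1}2^{1-j}\rceil$ pairs of its bundle $B_{M-1}$. If $M=1$, take the whole bundle. These examples equal $+1$ on all features of types less than $j$, and $-1$ on all features of types greater than $j$. On a pair $(p,p')$, the feature $f_{j,b}$ takes the values $(+1,-1)$, and every $f_{j,b'}$ with $b'\neq b$ takes the values $(-1,+1)$.

By Lemma D.3, or directly if $M=1$, the signal of the controls of $(j,b)$ has absolute value at least $\frac\eta4K^{M-1}2^{1-j}$. It is positive if $b=u^j$ and negative otherwise.

**Vector examples.** For every $a\in V$, with blocks $a^1,\dots,a^k$ and address $\xi$, and for every $\zeta\in\{\pm1\}^k$, there are four examples, labeled $+1,+1,-1,-1$. On them, $f_{j,b}=\zeta_j$ if $a^j$ is orthogonal to $b$, and $f_{j,b}=-\zeta_j$ otherwise. The marker is $+1$ exactly when $\zeta=(+1,\dots,+1)$, and the address features equal $\xi$. An example with label $y$ has $f^{\rm yes}=\chi(\xi)y$ and $f^{\rm no}=-f^{\rm yes}$.

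**Probes.** For every address $\xi$ there are two examples, labeled $+1$ and $-1$. They equal $+1$ on all features of types at most $k+1$, and their address features equal $\xi$. The probe with label $y$ has $f^{\rm yes}=-\chi(\xi)y$ and $f^{\rm no}=-f^{\rm yes}$. We let $x_\xi$ be the probe with label $-1$.

This completes the dataset, which has $d=O(Mh+W)$ features. Vector examples and probes are active only in round $M$, so their residuals are their labels minus $\varphi(w_{M-1})$.

**Lemma D.4.** *Suppose that no address holds two vectors orthogonal to $u$. Starting from the cube node of level 1 and following positive children, $T_M$ splits on $f_{1,u^1},\dots,f_{k,u^k}$ and then on the marker. Below the positive child of the marker there is a complete binary tree on the address features. Its node for address $\xi$ is light. It splits on $f^{\rm yes}$ if $\xi$ holds a vector orthogonal to $u$, and on $f^{\rm no}$ otherwise.*

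*Proof.* Let $v_j$ be the cube node of level $j\le k+1$ on this path, and assume that the splits above it are as claimed. It has $\nu=K^M2^{3-j}\ge2^{\ell+2}$ cells.

**The node $v_j$ is light.** For each $a\in V$, the splits above $v_j$ determine $\zeta_1,\dots,\zeta_{j-1}$ and leave the other entries of $\zeta$ free. So at most $4\cdot2^\ell2^{k-j+1}=\nu$ vector examples reach $v_j$. There are $2^{\ell+1}\le\nu$ probes. Controls that reach $v_j$ belong to wires $(i,b)$ with $i\ge j-1$. Since $W\le\min(K,2^\ell)$, their number is at most
$$2W\big(K^{M-1}2^{2-j}+3\big)\le\nu+6\cdot2^\ell\le3\nu.$$
Thus $v_j$ is light. For $j=1$, this count also verifies the bound on the active payload assumed in D.1.

**The split at $v_j$, for $j\le k$.** We compare the features $f_{j,b}$. They agree on the cube, on the probes, and on the controls of wires $(i,\cdot)$ with $i\ne j$. For each $a\in V$, every one of them equals $+1$ for exactly half of the remaining vectors $\zeta$, and the sum of the four residuals does not depend on $\zeta$. Every one of them also equals $+1$ on exactly one member of each control pair of a wire $(j,\cdot)$.

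So their positive sides have the same size. For $b\ne u^j$, the difference $\operatorname{sum}(f_{j,u^j})-\operatorname{sum}(f_{j,b})$ is the signal of the controls of $(j,u^j)$ minus that of the controls of $(j,b)$. This is at least $\frac\eta4K^{M-1}2^{1-j}=\eta\nu/(16K)$. By Lemma D.2, $v_j$ splits on $f_{j,u^j}$.

**The remaining splits.** By Lemma D.2(a), $v_{k+1}$ splits on the marker. The payload of its positive child consists of the probes and of four examples for each $a\in V$ orthogonal to $u$. By hypothesis there are at most six of these examples per address. So all cube nodes from here on are light, and the address features are split in order.

Let $v$ be the node of level $m$ for address $\xi$, and let $X\in\{0,1\}$ be the number of vectors at $\xi$ that are orthogonal to $u$. Then $\nu=2$ and $\gamma_v=\chi(\xi)/2$. Both $f^{\rm yes}$ and $f^{\rm no}$ are balanced at $v$, and
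$$\operatorname{sum}(f^{\rm yes})-\operatorname{sum}(f^{\rm no})=\chi(\xi)(4X-2).$$
By Lemma D.2, $v$ splits on $f^{\rm yes}$ if $X=1$ and on $f^{\rm no}$ if $X=0$. □

The point $x_\xi$ has $f^{\rm yes}=\chi(\xi)$ and $f^{\rm no}=-\chi(\xi)$. By Lemma D.2(c), $T_M(x_\xi)$ is $\frac12+O(1/q)$ if $X=1$, and $-\frac12+O(1/q)$ if $X=0$. Since $F_M(x_\xi)=w_{M-1}+\eta T_M(x_\xi)$ and $|w_{M-1}|\le q^{-4}\le\eta/q$, Theorem 6.1 follows. □

### D.5. Choice of parameters

Let $N$ be large, and let $D=\Theta(\log N)$ be a given dimension. Put $\kappa=\lceil\log\log N\rceil$ and $k=\lceil D/\kappa\rceil$, and pad all vectors with zeros to length $k\kappa$. Then $2^k=N^{o(1)}$ and $k2^\kappa=O(\log^2N)$. We use two families of parameters:

1. $M$ is a fixed constant, and $g=\lceil(k+\log N)/M\rceil$.
2. $g=3\kappa$, and $M=\lceil(k+\log N)/g\rceil$.

Take the smallest admissible $q$, and let $\beta=1/(Kq^{12})$ and $\alpha=2\beta$. In both families the hypotheses of Theorem 6.1 hold for large $N$, and
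$$2^\ell\ge N,\qquad n=N^{1+o(1)},\qquad M,h=O(\log N),\qquad q,d=O(\log^2N).$$
In the first family $\beta^{-M}=N^{1+o(1)}$. In the second $\beta^{-1}=\operatorname{poly}\log N$. Hence every fast time bound is $O(N^{1-\delta'})$ on one of the two families, for a constant $\delta'>0$ that does not depend on the ratio $D/\log N$.

### D.6. Proof of Theorem 6.3

Let $D$ be the power of two in $[4\log N,8\log N)$. At each address $\xi$, place the unit vector whose index $i\in[D]$ is encoded by the last $\log D$ entries of $\xi$. By Lemma D.4, after the deletion of $Q_u$ the node for $\xi$ splits on $f^{\rm yes}$ if $u_i=0$, and on $f^{\rm no}$ if $u_i=1$.

Say that a record in memory *spells* $u\in\{0,1\}^D$ if, for every $i$, following child pointers from it according to the code of $i$ leads to a record that splits on $f^{\rm yes}$ if $u_i=0$ and on $f^{\rm no}$ if $u_i=1$. At any moment a record spells at most one vector. After the deletion of $Q_u$, the tree $T_M$ contains $H=2^\ell/D$ disjoint subtrees whose roots spell $u$.

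The update sequence inserts $S$ and then runs $n$ phases. Each phase draws $u$ uniformly and independently, deletes $Q_u$, and inserts it again. There are at most $9kn$ updates in total.

If no record spells $u$ when a phase starts, then each of the $H$ subtrees must contain a record that was created or modified during the phase. The phase then costs at least $H$ steps.

As long as the algorithm has made fewer than $n^2$ steps, it has at most $n^2$ records, and they are independent of the next $u$. So the probability that some phase starts in such a state with a record that spells its vector is at most $n^3/2^D\le n^3/N^4\le1/2$. Outside this event the total cost is at least $\min(n^2,nH)=nH$.

The expected amortized update time is thus at least $H/(18k)=N^{1-o(1)}$. By D.5 it is not fast. □

### D.7. Proof of Theorem 6.4

We use two standard devices: splitting one side of the instance to absorb the preprocessing time (see Abboud & Vassilevska Williams, 2014), and random sampling to isolate one solution (Valiant & Vazirani, 1986).

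Suppose that a data structure has fast update and query time, and preprocessing time $O(n^{c_1})$ on our instances, where $c_1\ge1$. Take two sets of $N_0$ vectors of dimension $D=c_0\log N_0$. Let $N=\lceil N_0^{1/(2c_1)}\rceil$, and use the family of D.5 on which operations take time $O(N^{1-\delta'})$.

Partition the first set into $O(N_0/N)$ groups of size at most $N$. For each group and each $i=1,\dots,\lceil\log N\rceil+1$, proceed as follows.

1. Form $V$ by keeping each vector of the group independently with probability $2^{-i}$. Place all of $V$ at one address $\xi$, and preprocess the dataset $S$ of Theorem 6.1.
2. For every $u$ in the second set, delete $Q_u$, query $x_\xi$, and insert $Q_u$ again.

Run $O(\log N_0)$ independent copies of each data structure and take majority answers. Accept if some majority answer is positive. With high probability, the majority answer agrees with Theorem 6.1 in every query for which $V$ has at most one vector orthogonal to $u$.

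If there is no orthogonal pair, all queries are of this kind, and we reject. Otherwise some group contains $X\ge1$ vectors orthogonal to some $u$. For the value of $i$ with $2X\le2^i<4X$, exactly one of them is kept with probability
$$X2^{-i}(1-2^{-i})^{X-1}\ge1/8,$$
and in that case we accept. Repeating the procedure a constant number of times gives bounded error.

The total time is
$$\frac{N_0^{1+o(1)}}{N}\Big(N^{c_1}+N_0N^{1-\delta'}\Big)\le N_0^{3/2+o(1)}+N_0^{2-\delta'/(2c_1)+o(1)}.$$
The saving in the exponent does not depend on $c_0$, which contradicts OVH.

Finally, suppose that the data structure supports only deletions and has worst-case time bounds. Record the memory cells that it overwrites while deleting $Q_u$ and answering the query, and restore them afterwards. This replaces the insertions at the same cost. □
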